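\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{The Query Complexity of Matrix-based R\'enyi's Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix-based R\'enyi's mutual information is determined by the spectra of two $n\times n$ kernel matrices and of their Hadamard product. Randomized trace estimators approximate the entropy of one matrix from few matrix-vector queries. For integer orders $\alpha\ge2$, or for flat spectra, the number does not depend on $n$. We study how far this extends to mutual information when each kernel matrix is accessed through its own queries. For $\alpha=1$ and every non-integer $\alpha$, we prove that $\Omega(\sqrt{n/\log n})$ adaptive queries are needed for inverse polylogarithmic accuracy, and $\Omega(n^{1/2-\delta})$ for a constant accuracy depending on $\delta$. For $\alpha\le1$ the second bound holds even for Gaussian kernels. For $\alpha\ge1$ an algorithm matches the first bound up to logarithmic factors. Integer orders $\alpha\ge2$ are polynomially cheaper, with exponent $1/2-\Theta(1/\alpha)$. Order two is exponentially cheaper: $O(\epsilon^{-5}\log^2(n/\epsilon))$ queries give additive error $\epsilon$ on every input.
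\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{atrix-based} R\'enyi's entropy \cite{giraldo} applies R\'enyi's formula to the eigenvalues of a normalized kernel matrix, and so measures the information in $n$ samples without a density estimate. The joint entropy of two variables is read from the Hadamard product of their kernel matrices. This gives a mutual information, which is the quantity used in tasks such as feature selection \cite{yu}.

Dong, Gong, Yu and Li \cite{dong} replaced the eigendecomposition in this definition by Hutch++ \cite{hutchpp} and polynomial approximation. They count probe vectors and polynomial degree, and give a lower bound for each. When $\alpha\ge2$ is an integer, or when the largest normalized eigenvalue is $O(1/n)$, their number of matrix-vector queries is independent of $n$. They treat mutual information by running the same algorithms on the Hadamard product.

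This last step is harmless when both matrices are stored, but it leaves the query model. Routines that multiply by two kernel matrices do not directly multiply by their Hadamard product. Gardner et al.\ \cite{gardner} singled out this difficulty for Gaussian processes, and addressed it for factors of low numerical rank. For mutual information the question is more delicate. Only one number is wanted, so an algorithm might succeed without ever multiplying by the Hadamard product.

We show that the answer depends sharply on the order. Our contributions are the following.
\begin{itemize}
\item We prove that about $\sqrt n$ queries are necessary for $\alpha=1$ and every non-integer $\alpha$. The bound holds for arbitrary adaptive algorithms with exact real arithmetic. For $\alpha\le1$, we also construct hard inputs from Gaussian kernels.
\item We prove that $\tO(\sqrt n\,\epsilon^{-3})$ queries suffice for every $\alpha\ge1$. Among these orders, the exponent $1/2$ can be lowered exactly when $\alpha$ is an integer at least $2$.
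\item We give an algorithm for $\alpha=2$ whose number of queries is polylogarithmic in $n$. It estimates the Frobenius norm of the Hadamard product with no assumption on rank or conditioning.
\end{itemize}

\section{Preliminaries}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $J$ is the all-ones matrix. Inequalities between vectors are entrywise. The order $\alpha$ is fixed, implied constants may depend on it, and $\tO$ hides powers of $\log(n/\epsilon)$.

\begin{definition}[\cite{giraldo,yu}]
A kernel matrix is a real positive semi-definite (PSD) $n\times n$ matrix with unit diagonal. Given kernel matrices $K$ and $L$, put $A=K/n$, $B=L/n$ and $C=K\circ L$, where $\circ$ is the Hadamard product. Define
\begin{gather*}
S_\alpha(A)=\frac{\log\tr A^\alpha}{1-\alpha}\quad(\alpha\ne1),\qquad S_1(A)=-\tr A\log A,\\
S_\alpha(A,B)=S_\alpha(C/n),\qquad I_\alpha(A;B)=S_\alpha(A)+S_\alpha(B)-S_\alpha(A,B).
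\end{gather*}
\end{definition}
The original definition also asks that the kernels be infinitely divisible, as the Gaussian kernel is. Our algorithms do not need this. The hard inputs of Theorem \ref{th:lower} are general kernel matrices, and those of Theorem \ref{th:gauss} are Gaussian.

\begin{definition}
A query submits $x\in\R^n$ and receives $Kx$ and $Lx$. Queries may be adaptive and randomized, and all other computation is free. Let $q_\alpha(n,\epsilon)$ be the least number of queries needed to estimate $I_\alpha(A;B)$ to additive error $\epsilon$, with probability at least $2/3$ on every input.
\end{definition}
Dong et al.\ use relative error. Since $|I_\alpha|\le2\log n$, our lower bounds for additive error $\epsilon$ also apply to relative error $\epsilon/(2\log n)$.

\section{Approximation Algorithms}
Taking $L=J$ turns joint entropy into marginal entropy. It therefore suffices to estimate $S_\alpha(A,B)$.

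\subsection{Order Two Approach}
Let $P=K\circ K$ and $Q=L\circ L$. The target is $T=\tr C^2=\tr PQ$. For $x>0$, the entries of $Px$ are the squared row norms of $K\diag(\sqrt x)$. A Gaussian sketch estimates these norms. It also recovers the \emph{heavy} entries, those that carry a sizable share of their row.

We use shared random weights to make some entries heavy in both matrices at once. Given positive vectors $w,w',y,y'$, define
\begin{equation}\label{eq:piW}
\pi_{ij}=\min\Big(\frac{P_{ij}w_j}{y_i},\frac{Q_{ij}w'_j}{y'_i}\Big),\qquad
W_{ij}=\max\Big(\frac{Q_{ij}y_i}{w_j},\frac{P_{ij}y'_i}{w'_j}\Big).
\end{equation}
Then $\pi_{ij}W_{ij}=P_{ij}Q_{ij}$. Algorithm \ref{alg:two} observes the pair $(i,j)$ with probability about $\pi_{ij}$ and gives it weight about $W_{ij}$.

\begin{algorithm}[t]
\caption{Order two joint entropy estimation}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Query access to $K$ and $L$, accuracy $\epsilon$.
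\STATE By sketched power iteration, find $w,w'>0$ with $QPw\le6Tw$ and $PQw'\le6Tw'$. This does not require knowing $T$.
\STATE By sketching, find $y,y'$ with $2Pw\le y\le4Pw$ and $2Qw'\le y'\le4Qw'$.
\FOR{$O(\epsilon^{-2})$ independent trials}
\STATE Draw independent uniform $u_1,\dots,u_n\in(0,1)$.
\STATE Sketch $K$ with weights $w_j/u_j$ and $L$ with weights $w'_j/u_j$.
\STATE For the pairs that are heavy in both sketches, compute estimates $\hat\pi_{ij},\hat W_{ij}$ of \eqref{eq:piW}.
\STATE Let $\hat Z$ be the sum of $\hat W_{ij}$ over those of these pairs with $u_j\le\hat\pi_{ij}$.
\ENDFOR
\STATE \textbf{Return:} $-\log(\bar Z/n^2)$, where $\bar Z$ is the average of the values $\hat Z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:two}
For $0<\epsilon\le1/2$, we have $q_2(n,\epsilon)=O(\epsilon^{-5}\log^2(n/\epsilon))$.
\end{theorem}
\begin{remark}
The vectors $w$ and $w'$ play the role of Perron vectors of $QP$ and $PQ$. Using a different vector for each kernel bounds the variance through the spectral radius of $PQ$, which is at most $\tr PQ$ because $P$ and $Q$ are PSD. The norm of $PQ$ can be far larger.
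\end{remark}

\subsection{Integer Order Approach}
For higher orders we use the identity $F\circ\Sigma=\E[\diag(z)F\diag(z)]$ for $z\sim\mathcal N(0,\Sigma)$. Queries do not provide such samples directly. We split both kernels into a known low-rank part and polynomial pieces at decreasing spectral scales. Finer pieces cost more to apply but need fewer samples. This gives a random matrix $\hat C$ with mean close to $C$. For integer $\alpha$ we average $g^\top\hat C_1\cdots\hat C_\alpha g$ over independent copies $\hat C_i$ and Gaussian vectors $g$.

\begin{theorem}\label{th:int}
For every integer $\alpha\ge3$ and $0<\epsilon\le1/2$,
\[
q_\alpha(n,\epsilon)=\tO\big(n^{\frac12-\frac1{8\alpha-6}}\epsilon^{-3}\big).
\]
\end{theorem}

\subsection{Resolvent Approach}
For the remaining orders we draw one accurate $\hat C$ and write the entropy function as an integral of resolvents. The resulting linear systems are solved by a stochastic method that uses one summand of $\hat C$ at a time.

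\begin{theorem}\label{th:nonint}
For $\alpha=1$ or non-integer $\alpha>1$, and $0<\epsilon\le1/2$, we have $q_\alpha(n,\epsilon)=\tO(\sqrt n\,\epsilon^{-3})$.
\end{theorem}

\subsection{Connection with Earlier Methods}
Dividing weights by uniform variables is the idea of priority sampling \cite{dlt} and precision sampling \cite{ako}. Sharing those variables to estimate inner products appears in \cite{daliri}. The new step in Algorithm \ref{alg:two} is the choice of two Perron weightings. The Gaussian identity above is a randomized form of Schur's decomposition of a Hadamard product, which also underlies the low-rank method of \cite{gardner}. Theorems \ref{th:int} and \ref{th:nonint} use Nystr\"om deflation \cite{ftu}, and the latter uses the solver of \cite{svrg}.

\section{Lower Bounds}
Theorem \ref{th:two} shows that some spectral statistics of $C$ are cheap. We now show that the entropies of order one and of non-integer order are not.

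The construction starts from the identity $(I_k\otimes J_k)\circ(J_k\otimes O)=I_k\otimes O$. A product with the second factor reveals just one product with the $k\times k$ matrix $O$, while $I_k\otimes O$ acts on $k$ vectors at once. We place such blocks around a cycle, alternating with orthogonal matrices of size $k^2$. The product around the cycle is close to $I$ or to $-I$, and the spectrum of $C$ records the sign. We prove that finding this sign takes almost $k$ queries.

\begin{theorem}\label{th:lower}
Let $\alpha>0$ be $1$ or a non-integer. There are constants $c,c_\alpha>0$ such that, for all large $n$ and all integers $m$ with $\max(10,\alpha)\le m\le\log n$,
\[
q_\alpha\big(n,\,c_\alpha m^{-2\alpha-1}\big)\ \ge\ c\,(n/m)^{\frac12-\frac3{m-2}} .
\]
For integer $\alpha\ge160$ the same holds with $m=\lfloor\alpha/16\rfloor$. The bounds also hold for estimating $S_\alpha(A,B)$. They hold even when $K$ is known in advance and $\|K\circ L\|\le2$.
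\end{theorem}
\begin{remark}
A large constant $m$ gives $\Omega(n^{1/2-\delta})$ queries at constant accuracy. The choice $m=\lfloor\log n\rfloor$ gives $\Omega(\sqrt{n/\log n})$ queries at accuracy $\Theta(\log^{-2\alpha-1}n)$, matching Theorem \ref{th:nonint} up to logarithmic factors. Since $\|C\|\le2$, for constant accuracy and $\alpha\ne1$ the Chebyshev method of \cite{dong} would need only $O(1)$ products with $C$ on these inputs.
\end{remark}

The obstruction remains for the mutual information between a feature vector and a class label under Gaussian kernels.

\begin{theorem}\label{th:gauss}
Let $0<\alpha<3/2$ and $\delta>0$. There is $\epsilon_0>0$ such that estimating $I_\alpha(A;B)$ to additive error $\epsilon_0\min(1,n^{1-\alpha})$ requires $\Omega(n^{1/2-\delta})$ queries, even when both matrices have the form $(e^{-\|z_i-z_j\|^2/2})_{ij}$. One may take $K$ to be known, with scaled one-hot class labels as its points.
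\end{theorem}

Let $\gamma(\alpha)$ be the infimum of all $\gamma\ge0$ such that $q_\alpha(n,\epsilon)=O(n^\gamma\epsilon^{-c})$ for some constant $c$. The theorems above combine as follows.

\begin{corollary}
We have $\gamma(\alpha)=1/2$ for $\alpha=1$ and for every non-integer $\alpha>1$. We have $\gamma(2)=0$, and $\gamma(\alpha)=1/2-\Theta(1/\alpha)$ over the integers $\alpha\ge2$. For $0<\alpha<1$ we have $\gamma(\alpha)\ge1/2$.
\end{corollary}
\begin{remark}
Dong et al.\ report comparable accuracy for orders $1.01$ and $2$ in their information bottleneck experiment. For mutual information of general kernel matrices, the query costs of these two orders are exponentially far apart.
\end{remark}
\begin{remark}
The query lower bound of \cite{dong} does not grow with $n$. The general bound for spectral sums in \cite[Thm.~2.4]{dem} comes from inapproximability by polynomials of degree $t$, and requires $n\gtrsim t^6$. Our bound has a different source, since constant degree suffices on our inputs at constant accuracy.

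Several ingredients are borrowed. Traces of products of unitaries are encoded in spectral sums in \cite{ji}, and cyclic Forrelation \cite{zs} is a related problem with entry queries. The conditional law of a queried Haar matrix appears in \cite[Thm.~3.1]{dem}. Bounding a transcript probability from below by splitting a product into two mixing halves follows the analysis of iterated ciphers in \cite{lps}.
\end{remark}

\section{Conclusion}
The dimension-free query bounds for matrix-based R\'enyi's entropy do not extend in general to mutual information with separately accessed kernels. At order one and at non-integer orders above one, the optimal exponent of $n$ is $1/2$. Integer orders $\alpha\ge2$ are polynomially cheaper, and order two is polylogarithmic.

We have not determined the exponent for $\alpha<1$ or its exact value for integers $\alpha\ge3$. We prove no polynomial lower bound for integers $3\le\alpha<160$. For Gaussian kernels with $\alpha>1$, our lower bound needs polynomially small error. All bounds count queries, and we have not optimized arithmetic cost or the powers of $\epsilon$.

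\appendices
\section{Proof of Main Results}
In the upper bounds we may assume $\epsilon\ge1/n$, since $n$ queries read both matrices. It suffices to estimate the joint entropy to error $O(\epsilon)$ with probability $2/3$, since medians amplify the success probability. For $\alpha\ge1$ we have $\tr C^\alpha\ge n$. We use Schur's inequalities: $0\preceq X\circ Y\preceq\|X\|(\max_iY_{ii})I$ for PSD $X,Y$, and $\|X\circ Y\|\le\|X\|\|Y\|$ in general.

\subsection{Proof of Theorem \ref{th:two}}
For $x>0$, the sketch of $K$ with weights $x$ is $Y=K\diag(\sqrt x)G$, where $G\in\R^{n\times s}$ has independent $\mathcal N(0,1/s)$ entries. It costs $s$ queries. Write $Y_i$ for its $i$-th row. Apply the Johnson--Lindenstrauss lemma to the rows of $K\diag(\sqrt x)$ and the coordinate vectors. For $s=O(\xi^{-2}\log(n/\epsilon))$, it gives
\begin{equation}\label{eq:jl}
\big|\|Y_i\|^2-(Px)_i\big|\le\xi(Px)_i,\qquad
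\big|(YG^\top)_{ij}-K_{ij}\sqrt{x_j}\big|\le\xi\sqrt{(Px)_i}
\end{equation}
for all $i,j$. The same holds for $L$ and $Q$. With a suitable constant in $s$, all sketches below satisfy \eqref{eq:jl} simultaneously with probability $0.99$.

\emph{The weights.} The matrices $P,Q$ are PSD, entrywise nonnegative and of norm at most $n$. The PSD matrix $Q^{1/2}PQ^{1/2}$ has trace $T\ge n$. Hence
\[
\|(QP)^t\|=\|Q^{1/2}(Q^{1/2}PQ^{1/2})^{t-1}Q^{1/2}P\|\le n^2T^{t-1}\le nT^t .
\]
Let $d=\lceil\log_2n\rceil$ and $x_0=\one$. Using \eqref{eq:jl} with constant $\xi$, compute vectors with $QPx_t\le x_{t+1}\le2QPx_t$ for $t<d$. Put $\lambda=\|x_d\|_\infty^{1/d}$. Then $\lambda^d\le2^dn^{3/2}T^d$, so $\lambda\le6T$. The vector $w=\sum_{t<d}\lambda^{-t}x_t$ satisfies
\[
QPw\le\lambda\big(w-\one+\lambda^{-d}x_d\big)\le\lambda w\le6Tw .
\]
Construct $w'$ symmetrically, and then $y,y'$. This takes $O(\log^2(n/\epsilon))$ queries. From \eqref{eq:piW} we get $\pi_{ij}\le1/2$ and
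\begin{equation}\label{eq:col}
\sum_iW_{ij}\le\frac{(Qy)_j}{w_j}+\frac{(Py')_j}{w'_j}\le48T\qquad\text{for every }j.
\end{equation}

\emph{Heavy entries.} Choose $M=O(\epsilon^{-1}\log(n/\epsilon))$ with $M\ge1$ and $(2+\log(Mn))/M\le\epsilon/2$. In each trial use $\xi=\epsilon/(20\sqrt M)$ and $x_j=w_j/u_j$. Call $(i,j)$ heavy in the sketch of $K$ if $(YG^\top)_{ij}^2\ge\|Y_i\|^2/(4M)$, and similarly for $L$. Two facts follow from \eqref{eq:jl}.
\begin{itemize}
\item For a heavy pair, $(YG^\top)_{ij}^2/x_j$ is within a factor $1\pm\epsilon$ of $P_{ij}$.
\item Every pair with $P_{ij}x_j\ge(Px)_i/(2M)$ is heavy.
\end{itemize}
For pairs heavy in both sketches, substituting the estimates in \eqref{eq:piW} gives $\hat\pi_{ij}$ and $\hat W_{ij}$ within factors $1\pm\epsilon$ of the true values.

Write $p_{ij}=P_{ij}w_j/y_i$ and $p'_{ij}=Q_{ij}w'_j/y'_i$. Their row sums are at most $1/2$. Let $\mathcal E_{ij}$ be the event that both $\sum_{l\ne j}p_{il}/u_l$ and $\sum_{l\ne j}p'_{il}/u_l$ are at most $M$. It is independent of $u_j$. We have
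\[
\E\sum_l\min(p_{il}/u_l,M)=\sum_lp_{il}\big(1+\log(M/p_{il})\big)\le2+\log(Mn).
\]
Markov's inequality gives $\Prob(\mathcal E_{ij})\ge1-\epsilon$. If $\mathcal E_{ij}$ holds and $u_j\le\pi_{ij}$, then $p_{ij}/u_j\ge1$, so $P_{ij}x_j/(Px)_i\ge1/(M+1)$. The same holds for $Q$, and the pair is heavy in both sketches.

\emph{The estimator.} When the sketches succeed, we therefore have $(1-\epsilon)Z^-\le\hat Z\le(1+\epsilon)Z^+$, where
\[
Z^+=\sum_{i,j}W_{ij}\one[u_j\le(1+\epsilon)\pi_{ij}],\qquad
Z^-=\sum_{i,j}W_{ij}\one[u_j\le(1-\epsilon)\pi_{ij}]\one[\mathcal E_{ij}].
\]
Here $\E Z^+=(1+\epsilon)T$ and $\E Z^-\ge(1-\epsilon)^2T$. The contributions of different columns to $Z^+$ are independent, and each lies in $[0,48T]$ by \eqref{eq:col}. Thus $\operatorname{Var}Z^+\le96T^2$, and $\E(Z^-)^2\le\E(Z^+)^2=O(T^2)$. Apply Chebyshev's inequality to the averages of $Z^+$ and $Z^-$ over $O(\epsilon^{-2})$ trials. It gives $\bar Z=(1\pm O(\epsilon))T$ with probability $0.9$. Each trial uses $O(M\epsilon^{-2}\log(n/\epsilon))$ queries, which proves the theorem. \qed

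\subsection{Construction of $\hat C$}
Fix integer parameters $q\ge2$ and $s\ge1$, both at most $n^{O(1)}$. The Nystr\"om approximation $K_0$ built from $2q-1$ Gaussian queries is explicit and satisfies $0\preceq K_0\preceq K$. By \cite[Sec.~2]{ftu},
\[
\E\|K-K_0\|\le3\lambda_q(K)+\frac{4e^2}{q}\sum_{i\ge q}\lambda_i(K)=O(n/q),
\]
where eigenvalues are in decreasing order. Build $L_0$ in the same way. For a known $\Lambda=O(n/q)$, both errors have norm at most $\Lambda$ with probability $0.99$. We condition on such $K_0,L_0$.

Put $\Lambda_j=4^{-j}\Lambda$ and
\[
R_0=K-K_0,\qquad R_{j+1}=R_j-R_j^2/\Lambda_j,\qquad K_j=K-R_j .
\]
This is a rescaled Chebyshev doubling recurrence. By induction, $0\preceq R_j\preceq\Lambda_jI$, and a product with $R_j$ costs $2^j$ queries. Since $K_j=K_0+\sum_{i<j}R_i^2/\Lambda_i$, the vector $K_0^{1/2}g+\sum_{i<j}R_ig_i/\sqrt{\Lambda_i}$ has law $\mathcal N(0,K_j)$ for independent standard Gaussians $g,g_i$. It costs at most $2^j$ queries. Define $L_j$ likewise.

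Let $d=O(\log n)$ be the least $j\ge0$ with $\Lambda_j\le\epsilon$. Put $C'=K_d\circ L_d$ and $H=K_0\circ L_0$. Schur's inequality gives $0\preceq C-C'\preceq2\epsilon I$, and
\[
C'=H+\sum_{j<d}\big[(K_{j+1}-K_j)\circ L_j+(L_{j+1}-L_j)\circ K_{j+1}\big].
\]
Write the $2d$ terms of the sum as $F_a\circ\Sigma_a$, with factors in the order displayed. Call the index $j$ the level of $a$. Both factors are PSD with diagonal at most $1$, and $\|F_a\|\le\Lambda_j$.

Let $X_a=\diag(z)F_a\diag(z)$ with $z\sim\mathcal N(0,\Sigma_a)$. Take $s_a=\lceil s2^{-j}\rceil$ independent copies $X_{a,i}$, independently for each $a$, and set
\[
\hat C=H+\sum_a\frac1{s_a}\sum_{i\le s_a}X_{a,i},\qquad \nu=\Lambda/s .
\]
Then $\hat C\succeq0$ and $\E\hat C=C'$. Drawing or applying one summand of level $j$ costs $O(2^j)$ queries. Drawing or applying $\hat C$ costs $\tO(s+\sqrt{\Lambda/\epsilon})$.

Fix a large constant $c'$. For a suitable $b=O(\log n)$, all samples satisfy $\|z\|_\infty^2\le b$ except with probability $n^{-c'}$. In that case every summand $X_{a,i}/s_a$ has norm at most $b\nu$.

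\begin{lemma}\label{le:conc}
There is a constant $c$ such that, for $\xi\in[1/n,1]$ and $\tau\ge\max(1/n,\,c\,\xi^{-2}\nu\log^2n)$, with probability $1-O(n^{-c'})$,
\[
(1-\xi)(C'+\tau I)\preceq\hat C+\tau I\preceq(1+\xi)(C'+\tau I).
\]
\end{lemma}
\begin{proof}
We use matrix Bernstein \cite{tropp} in the following form. Suppose independent PSD matrices have norms at most $\beta$, and their sum has mean $\preceq I$. Then the sum deviates from its mean by more than $t\le1$ with probability at most $2ne^{-t^2/(3\beta)}$.

Replace by zero each summand with $\|z\|_\infty^2>b$. For a large enough constant in $b$, Gaussian tails show that this changes the mean by at most $n^{-3}$ in norm. Conjugate by $(C'+\tau I)^{-1/2}$ and apply the inequality with $\beta=b\nu/\tau$ and $t=\xi/2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:int}}
Take $q=s=\lceil n^{(2\alpha-2)/(4\alpha-3)}\rceil$. Then $\nu=O(n^{1/(4\alpha-3)})$, so
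\begin{equation}\label{eq:nu}
\nu^{2\alpha-2}=O(s),\qquad\nu^{2\alpha}=O(n).
\end{equation}
Let $T=\tr C^\alpha$, $\Pi=\hat C_1\cdots\hat C_\alpha$ and $Z=g^\top\Pi g$. Then $\E Z=\tr(C')^\alpha=(1\pm O(\epsilon))T$, and
\[
\E Z^2\le\E(\tr\Pi)^2+2\,\E\|\Pi\|_F^2 .
\]
We show that both terms are $\tO(T^2)$. Averaging $\tO(\epsilon^{-2})$ copies of $Z$ then suffices. The cost is $\tO(\epsilon^{-2}(s+\sqrt{\Lambda/\epsilon}))=\tO(s\epsilon^{-3})$, as claimed.

H\"older's inequality for Schatten norms and Jensen's inequality give $\E\|\Pi\|_F^2\le\E\tr\hat C^{2\alpha}$. By Lemma \ref{le:conc} with $\xi=1$, this is $\tO(\tr C^{2\alpha}+n\nu^{2\alpha})=\tO(T^2)$. The failure event is negligible by Cauchy--Schwarz, because $\E\|\hat C\|^{4\alpha}=\tO(n^{4\alpha})$ and $c'$ is as large as we wish.

By independence, $\E(\tr\Pi)^2=\tr\big[(\E[\hat C\otimes\hat C])^\alpha\big]$. Moreover,
\[
0\preceq\E[\hat C\otimes\hat C]\preceq C\otimes C+\sum_aV_a,\qquad V_a=\frac{\E[X_a\otimes X_a]}{s_a}.
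\]
There are $O(\log n)$ terms. By the triangle inequality in Schatten $\alpha$-norm, it suffices to prove $\tr V_a^\alpha=\tO(T^2)$.

Let $a$ have level $j$, and put $\bar C=C+I$. First,
\[
\tr V_a=\E(\tr X_a)^2/s_a\le3n^2/s_a\le3\cdot2^jT^2/s .
\]
Next, splitting on the event $\|z\|_\infty^2\le b$ gives $\E[\|X_a\|X_a]\preceq b\Lambda_j\bar C$. Hence $V_a$ is bounded above by both $b2^{-j}\nu\,I\otimes\bar C$ and $b2^{-j}\nu\,\bar C\otimes I$. The matrix geometric mean is monotone in each argument \cite[Ch.~4]{bhatia}, so
\[
V_a\preceq b2^{-j}\nu\,\bar C^{1/2}\otimes\bar C^{1/2},\qquad
\tr V_a^{2\alpha}=\tO\big((2^{-j}\nu)^{2\alpha}T^2\big).
\]
With $\theta=\alpha/(2\alpha-1)$, H\"older's inequality and \eqref{eq:nu} give
\[
\tr V_a^\alpha\le(\tr V_a)^\theta(\tr V_a^{2\alpha})^{1-\theta}
=\tO\Big(T^2\big(2^{-j(2\alpha-3)}\nu^{2\alpha-2}/s\big)^\theta\Big)=\tO(T^2).
\]
This completes the proof. \qed

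\subsection{Proof of Theorem \ref{th:nonint}}
Take $q=\lceil\sqrt n\,\epsilon^{-3}\rceil$. We may assume $q\le n/2$. Choose $s=\tO(\Lambda\epsilon^{-3})$ so that Lemma \ref{le:conc} applies with $\xi=\tau=\epsilon$. Condition on its conclusion and on the bounds $\|z\|_\infty^2\le b$. The matrix $M=\hat C+\epsilon I$ has spectrum in $[\epsilon,3n]$, and
\[
|\lambda_i(M)-\lambda_i(C)|=O(\epsilon)(\lambda_i(C)+1).
\]
For $\alpha>1$ let $f(x)=x^\alpha$. Then $\tr f(M)=(1\pm O(\epsilon))\tr C^\alpha$. For $\alpha=1$ let $f(x)=x\log(3n/x)$. Then $\tr f(M)/n=S_1(A,B)+\log3\pm O(\epsilon\log n)$, and we rescale $\epsilon$ by $\log n$ at the end. In both cases it suffices to estimate $\tr f(M)$ to relative error $O(\epsilon)$.

With $\beta=\lceil\alpha\rceil-\alpha\in(0,1)$ in the first case, we have
\[
x^\alpha=x^{\lceil\alpha\rceil}\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{t^{-\beta}\,dt}{x+t},\qquad
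x\log\frac{3n}{x}=x(3n-x)\int_0^\infty\frac{dt}{(x+t)(3n+t)} .
\]
Replace $1/(x+t)$ by $1/x$ for $t\le\epsilon^2$ and by $1/t$ for $t\ge3n/\epsilon$. In between, round $t$ in this factor to a power of $1+\epsilon$. For $x\in[\epsilon,3n]$, this changes the integrand by a factor $1\pm O(\epsilon)$ and leaves $\tO(1/\epsilon)$ resolvents. Since $f(M)\succeq0$, Gaussian trace estimation needs $O(\epsilon^{-2})$ probes. We thus need $O(\epsilon^{-2})$ products with $M$, and $\tO(\epsilon^{-3})$ solves of $(M+tI)x=g$ to inverse polynomial accuracy.

We use Prox-SVRG \cite{svrg}. It minimizes $\sum_i\phi_i+\psi$, where $\phi_i$ is convex and $\beta_i$-smooth, and $\psi$ is $\mu$-strongly convex with an available proximal map. An epoch uses one full gradient and $O(1+\sum_i\beta_i/\mu)$ component gradients, sampled proportionally to $\beta_i$. Each epoch reduces the expected optimality gap by a constant factor.

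Take $\psi(x)=\frac12x^\top(H+(\epsilon+t)I)x-g^\top x$. It needs no queries and has $\mu\ge\epsilon$. Take the components $x^\top X_{a,i}x/(2s_a)$, with smoothness bounds $b\Lambda_j/s_a$. These bounds sum to $O(b\Lambda)$. Level $j$ is sampled with probability $O(4^{-j})$ and costs $O(2^j)$ queries, so a sampled gradient costs $O(1)$ queries in expectation.

After $O(\log n)$ epochs, a solve is accurate with high probability. Its expected cost is $\tO(s+\Lambda/\epsilon)$. The expected total is $O(q)+\tO(\epsilon^{-6}n/q)=\tO(\sqrt n\,\epsilon^{-3})$. Stopping at a large constant multiple of this budget proves the theorem. \qed

\subsection{Hiding the Sign of a Cyclic Product}
An $r$-frame is a matrix with $r$ orthonormal columns. A coordinate $\vartheta$ of a uniform unit vector in $\R^d$ satisfies $\E e^{t\vartheta}\le e^{t^2/(2d)}$. A union bound over two $1/4$-nets, each of size at most $9^r$, gives the following for a random $r\times r$ matrix $\Xi$:
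\begin{equation}\label{eq:net}
\E e^{t\,a^\top\Xi b}\le e^{t^2/(2d)}\ \text{ for all $t$ and unit $a,b$}
\quad\Longrightarrow\quad
\Prob\big(\|\Xi\|>7\sqrt{r/d}\big)\le e^{-r}.
\end{equation}

\begin{lemma}\label{le:mix}
Let $4r\le N$, $m\ge3$ and $7\sqrt{r/(N-r)}\le\eta\le1/8$. Let $E_1,\dots,E_m$ be $r$-frames in $\R^N$ with $\|E_{j+1}^\top E_j\|\le\eta$. Let $V_j$ be independent and Haar distributed on the groups $\{V\in\mathrm O(N):VE_j=E_j\}$. Then the total variation distance between $V_m\cdots V_1$ and Haar measure on $\mathrm O(N)$ is at most
\[
me^{-r}+O\big(Nr(2\eta)^{m-2}\big).
\]
\end{lemma}
\begin{proof}
Start from an $r$-frame $Z_0$, and put $Z_j=V_jZ_{j-1}$ and $M_j=E_j^\top Z_{j-1}$. Write $\varphi(M)=(I-M^\top M)^{1/2}$. Given the past, $Z_j$ has the law of $E_jM_j+E_j^\perp\Theta\varphi(M_j)$. Here $E_j^\perp$ is a basis matrix for the orthogonal complement of $E_j$, with orthonormal columns, and $\Theta$ is a uniform $r$-frame in $\R^{N-r}$. With $D_j=E_{j+1}^\top E_j$, the chain $(M_j)$ can therefore be realized as
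\begin{equation}\label{eq:chain}
M_{j+1}=D_jM_j+\varphi(D_j^\top)\,\Xi_j\,\varphi(M_j).
\end{equation}
The $\Xi_j$ are independent $r\times r$ corners of Haar matrices in $\mathrm O(N-r)$. Their density on $\|\Xi\|<1$ is proportional to $\det(I-\Xi^\top\Xi)^{(N-3r-1)/2}$ \cite[Ch.~7]{eaton}. By \eqref{eq:net}, $\Prob(\|\Xi_j\|>\eta)\le e^{-r}$.

Run one chain from $Z_0=E_1$ and a primed chain from a uniform frame. Use the same $\Xi_1,\dots,\Xi_{m-2}$ in both, and suppose all have norm at most $\eta$. Then $\|M_j\|,\|M'_j\|\le2\eta$ for $2\le j\le m-1$. The power series of $\varphi$ shows that it is $1$-Lipschitz in operator norm on the ball of radius $1/2$. From $j=2$ onward, \eqref{eq:chain} thus contracts the difference by a factor $2\eta$. Hence
\[
\Delta:=\|M_{m-1}-M'_{m-1}\|\le2(2\eta)^{m-2}.
\]

We may assume that $\Delta$ is below a small constant, since otherwise the lemma is trivial. The last step reads $M_m=\phi(\Xi)$ and $M'_m=\phi'(\Xi)$ for invertible affine maps $\phi,\phi'$. The map $(\phi')^{-1}\phi$ moves each $\Xi$ in the unit ball by $O(\Delta)$. Its Jacobian is
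\[
\det\big(\varphi(M_{m-1})\varphi(M'_{m-1})^{-1}\big)^r=e^{O(r^2\Delta)}.
\]
The log-density of $\Xi$ is $O(Nr)$-Lipschitz in operator norm on the ball of radius $1/2$. So at every point $\phi(\Xi)$ with $\|\Xi\|\le\eta$, the conditional density of $M'_m$ is at least $1-O(Nr\Delta)$ times that of $M_m$. The laws of $M_m$ and $M'_m$ are therefore within the stated distance.

The law of $Z_m$ given $M_m$ is the same in both chains, and $Z'_m$ is uniform. Thus $V_m\cdots V_1E_1$ is within the stated distance of a uniform frame. Finally, the law of $V_m\cdots V_1$ is right-invariant under the stabilizer of $E_1$. Given its value on $E_1$, it is therefore uniform among the orthogonal matrices with that value. The same is true of a Haar matrix.
\end{proof}

From now on $N=k^2$, and we identify $\R^N=\R^k\otimes\R^k$ with the $k\times k$ matrices.

\begin{lemma}\label{le:F}
For $1\le r\le k$ there is $F\in\mathrm O(N)$ such that $|x^\top Fy|=O(\sqrt{r/k})$ for all unit $x,y$ of matrix rank at most $r$.
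\end{lemma}
\begin{proof}
These unit vectors have a $1/8$-net of size at most $72^{(2k+1)r}$ \cite[Lem.~3.1]{cp}. For Haar $F$, a union bound shows that the maximum over pairs of net points is $O(\sqrt{kr/N})$ with positive probability. The difference between a vector and its nearest net point is a sum of two matrices, each of rank at most $r$ and Frobenius norm at most $1/8$. Hence the supremum is at most the net maximum plus half the supremum.
\end{proof}

Fix this $F$ and put $h=4m$. The \emph{hidden matrices} are $O_1,\dots,O_h\in\mathrm O(k)$ and $U_2,U_4,\dots,U_h\in\mathrm O(N)$. Set $U_t=F$ for odd $t$, and define
\[
\Omega=U_h(I_k\otimes O_h)\cdots U_1(I_k\otimes O_1).
\]
Under $\Prob$, the hidden matrices are independent and Haar distributed, so $\Omega$ is Haar. For $\sigma=\pm1$ and $\zeta>0$, let $\Prob_\sigma$ be $\Prob$ conditioned on $\|\Omega-\sigma I\|\le\zeta$. This event has positive probability.

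\begin{proposition}\label{pr:sign}
There is an absolute constant $c>0$ with the following property. Let $k$ be large, $10\le m\le k^{1/8}$ and $r=\lfloor ck^{1-6/(m-2)}\rfloor$. Suppose an algorithm makes at most $r$ adaptive products with each hidden matrix, counting products with its transpose. It is then told $O_1,\dots,O_h$ and guesses $\sigma$. For every $\zeta>0$, its error probabilities under $\Prob_{+1}$ and $\Prob_{-1}$ sum to at least $0.81$.
\end{proposition}
\begin{proof}
We first work under $\Prob$. Let $\mathcal T$ be the transcript of the queries, including the random seed.

\emph{The conditional law.} A product with a hidden matrix $U$, or with $U^\top$, reveals one relation $Ux=y$. After orthogonalizing and padding the queries, the knowledge of $U$ is $UX=Y$ for two $r$-frames determined by $\mathcal T$. Given $\mathcal T$, the hidden matrices are independent and uniform subject to these relations. This follows by induction on the queries. Indeed, each query is determined by the past, and a uniform isometry conditioned on the image of one vector is a uniform isometry between the remaining complements.

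Put $G_j=(I\otimes O_{2j})F(I\otimes O_{2j-1})$, so that $\Omega=U_{4m}G_{2m}\cdots U_2G_1$. Write the relation for $U_{2j}$ as $U_{2j}X_j=Y_j$. Let $\eta=c_1\sqrt{r/k}$ for a large absolute constant $c_1$, and define the event
\[
\mathcal G=\big\{\|X_{j+1}^\top G_{j+1}Y_j\|\le\eta\ \text{ for all }1\le j<2m\big\}.
\]
We take $c$ small enough that $r\le k/2$ and $\eta\le1/8$.

\emph{The event $\mathcal G$ is likely.} Given $\mathcal T$, write $O_t=\bar O_t+\tilde O_t$. Here $\bar O_t$ is known, with rank $r$ and norm $1$, and $\tilde O_t$ is a uniform isometry between subspaces of dimension $k-r$.

Let $x,y\in\R^N$ have norm at most $1$ and blocks $x_v,y_v\in\R^k$. Then
\[
x^\top(I\otimes\tilde O_t)y=\sum_vx_v^\top\tilde O_ty_v,\qquad\sum_v\|x_v\|\|y_v\|\le1 .
\]
For unit $a,b$, the variable $a^\top\tilde O_tb$ is distributed as a coordinate of a uniform unit vector in $\R^{k-r}$, times a factor at most $1$. By convexity, $x^\top(I\otimes\tilde O_t)y$ satisfies the moment bound in \eqref{eq:net} with $d=k-r$. Now expand
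\[
G_j=(I\otimes\tilde O_{2j})F(I\otimes O_{2j-1})
+(I\otimes\bar O_{2j})F(I\otimes\tilde O_{2j-1})
+(I\otimes\bar O_{2j})F(I\otimes\bar O_{2j-1}).
\]
Multiply by $X_j^\top$ on the left and $Y_{j-1}$ on the right. By \eqref{eq:net}, each of the first two terms then has norm $O(\sqrt{r/k})$ except with probability $e^{-r}$. For the first term we also condition on $O_{2j-1}$. The third has norm $O(\sqrt{r/k})$ by Lemma \ref{le:F}, since the ranges of $I\otimes\bar O_t$ and its transpose consist of matrices of rank at most $r$. As $r\ge ck^{1/4}-1$, we get $\Prob(\mathcal G)\ge1-4me^{-r}\ge0.9$ for large $k$.

\emph{On $\mathcal G$ the product mixes.} Condition on $\mathcal T$ and all the $O_t$, and suppose $\mathcal G$ holds. Write $U_{2j}=\bar U_jV'_j$, where $\bar U_j$ is a fixed orthogonal matrix with $\bar U_jX_j=Y_j$. The $V'_j$ are independent and Haar on the stabilizers of the $X_j$. Define
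\[
B_1=G_1,\qquad B_{j+1}=G_{j+1}\bar U_jB_j,\qquad E_j=B_j^\top X_j,\qquad V_j=B_j^\top V'_jB_j .
\]
Then $V_j$ is Haar on the stabilizer of $E_j$, and
\[
\Omega=\bar U_{2m}B_{2m}\,(V_{2m}\cdots V_{m+1})(V_m\cdots V_1),\qquad
E_{j+1}^\top E_j=X_{j+1}^\top G_{j+1}Y_j .
\]
The choice of $r$ gives $Nr(2\eta)^{m-2}\le(2c_1\sqrt c)^{m-2}$. For small $c$, Lemma \ref{le:mix} shows that each bracket is within $0.05$ of Haar measure.

The law of each bracket thus dominates a measure with Haar density $f_i$, where $0\le f_i\le1$ and $\int f_i\ge0.95$. Since $xy\ge x+y-1$ on $[0,1]^2$, the convolution of $f_2$ and $f_1$ is at least $0.9$ everywhere. The conditional law of $\Omega$ therefore dominates $0.9$ times Haar measure.

\emph{Conclusion.} Let $\mathcal D$ be any event determined by $\mathcal T$ and the $O_t$. The last step gives
\[
\Prob\big(\mathcal D,\ \|\Omega-\sigma I\|\le\zeta\big)\ge0.9\,\Prob(\mathcal D\cap\mathcal G)\,\Prob\big(\|\Omega-\sigma I\|\le\zeta\big).
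\]
Hence $\Prob_\sigma(\mathcal D)\ge0.9\,\Prob(\mathcal D\cap\mathcal G)$. Take $\mathcal D$ to be the event that the guess is $-\sigma$, and sum over $\sigma$. The sum is at least $0.9\,\Prob(\mathcal G)\ge0.81$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Let $h=4m$, $\ell=4h$ and $k=\lfloor\sqrt{n/\ell}\rfloor$. We build matrices of size $\ell N\ge n/2$, and append an identity block to both to reach size $n$.

\emph{The kernels.} The points form layers $(t,a)$, with $t$ taken modulo $h$ and $a\in\{1,2,3,4\}$. Points within a layer are indexed by $i=(v,u)\in[k]^2$. Let $f_0$ and the $f_{t,v}$ be orthonormal vectors. Let $\iota_t$ and $\jmath_t$ be the inclusions of the summands $\R^N$ and $\R^k$ in $\bigoplus_t(\R^N\oplus\R^k)$. Assign two unit vectors to each point:
\[
\begin{array}{c|c|c}
a&x_{t,a,i}&y_{t,a,i}\\ \hline
1&(f_0+f_{t,v})/\sqrt2&\iota_te_i\\
2&f_{t,v}&(\iota_te_i+\jmath_te_u)/\sqrt2\\
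3&f_{t,v}&(\jmath_tO_t^\top e_u+\iota_{t+1}U_te_i)/\sqrt2\\
4&(f_0+f_{t,v})/\sqrt2&\iota_{t+1}U_te_i
\end{array}
\]
Let $K$ be the Gram matrix of the $x$'s. It does not depend on the hidden matrices. Let $L=Y^\top Y$, where $Y$ has the $y$'s as columns.

A product with $Y$ needs one product with each $U_t$ and one with each $O_t^\top$. For the latter, first sum the coefficients of layer $(t,3)$ over $v$. A product with $Y^\top$ needs the transposed products. So $q$ queries are simulated by $2q$ products with each hidden matrix.

\emph{The joint spectrum.} Multiplying inner products shows that the diagonal blocks of $C$ are $I$. The blocks from each layer to the next, along
\[
(t,1)\to(t,2)\to(t,3)\to(t,4)\to(t+1,1),
\]
are $\frac12I$, $\frac12I_k\otimes O_t$, $\frac12I$ and $\frac12U_t$. All blocks between non-adjacent layers vanish. Thus $C=I+\frac12(\mathcal S+\mathcal S^\top)$ for an orthogonal block cyclic shift $\mathcal S$, and $\|C\|\le2$.

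A block diagonal orthogonal change of basis turns the blocks of $\mathcal S$ into $I,\dots,I,\Omega$. Under $\Prob_\sigma$, the eigenvalues of $C$ are therefore within $\zeta$ of
\begin{equation}\label{eq:spec}
1+\cos\theta,\qquad e^{\mathrm i\ell\theta}=\sigma,
\end{equation}
where each of the $\ell$ angles has multiplicity $N$. We may take $\zeta$ as small as we wish.

\emph{The entropy gap.} The Fourier coefficients of $(1+\cos\theta)^\alpha$, which also appear in the Chebyshev analysis of \cite{dong}, are
\[
a_j=\frac{2^{-\alpha}\Gamma(2\alpha+1)}{\Gamma(\alpha+j+1)\Gamma(\alpha-j+1)} .
\]
The averages of this function over the two sets of angles in \eqref{eq:spec} differ by
\begin{equation}\label{eq:gap}
4(a_\ell+a_{3\ell}+a_{5\ell}+\cdots).
\end{equation}
For even $j>\alpha$, the reflection formula gives
\[
a_j=-\frac{2^{-\alpha}\Gamma(2\alpha+1)\sin\pi\alpha}{\pi}\cdot\frac{\Gamma(j-\alpha)}{\Gamma(j+\alpha+1)} .
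\]
There are three cases.
\begin{itemize}
\item For non-integer $\alpha$, all terms of \eqref{eq:gap} have one sign, and $|a_\ell|=\Omega(\ell^{-2\alpha-1})$.
\item For $\alpha=1$, differentiate in $\alpha$. The function $(1+\cos\theta)\log(1+\cos\theta)$ has coefficients $1/(j^3-j)$ at even $j\ge2$, so its gap is at least $4\ell^{-3}$.
\item For integer $\alpha\ge\ell$, all the $a_j$ are nonnegative and $a_\ell>0$.
\end{itemize}
Since $\tr C^\alpha\le2^\alpha n$, the joint entropies under the two signs are separated by $\Omega(m^{-2\alpha-1})$ in each case.

\emph{The marginals.} The value $S_\alpha(A)$ is fixed. Group the ranges of the $\iota_t$ together, and likewise those of the $\jmath_t$. Then
\[
YY^\top=\begin{pmatrix}3I_{hN}&R\\R^\top&kI_{hk}\end{pmatrix}
\]
for some $R$. The singular value decomposition of $R$ splits this into $h(N-k)$ eigenvalues equal to $3$ and $hk$ PSD blocks of size two with diagonal $(3,k)$. Each block has one eigenvalue in $[0,3]$ and one in $[k,k+3]$. Hence $S_\alpha(B)$ varies by only $O(k^{-1}\log k)$ over all choices of the hidden matrices. This is $o(m^{-2\alpha-1})$, since $m\le\log n$.

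For small $c_\alpha$, an estimate of $I_\alpha$ or of the joint entropy to error $c_\alpha m^{-2\alpha-1}$ therefore determines $\sigma$. The two error probabilities sum to at most $2/3$. Proposition \ref{pr:sign} forces $2q>\lfloor ck^{1-6/(m-2)}\rfloor$, which gives the stated bound. \qed

\subsection{Proof of Theorem \ref{th:gauss}}
Fix $m\ge10$ with $3/(m-2)\le\delta$. Put $h=4m$, $\ell=2h$ and $k=\lfloor\sqrt{n/\ell}\rfloor$. First suppose $n=\ell N$. Use layers $(t,1)$ and $(t,2)$, each indexed by $(v,u)\in[k]^2$, and give each point the class label $(t,v)$. Define four symmetric matrices, with unspecified blocks equal to zero:
\begin{itemize}
\item $E$ has entry $1$ for pairs with equal labels, and $0$ otherwise;
\item $D$ has every diagonal block equal to $J_k\otimes I_k$;
\item $\mathcal O$ has the block $J_k\otimes O_t$ from layer $(t,1)$ to layer $(t,2)$;
\item $\mathcal U$ has the block $U_t$ from layer $(t,2)$ to layer $(t+1,1)$.
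\end{itemize}
Set
\[
K=\tfrac12(J+E),\qquad L=\tfrac13(J+I+D)+\tfrac19(\mathcal O+\mathcal U).
\]
A query again needs two products with each hidden matrix.

\emph{Both kernels are Gaussian.} For $K$, take the one-hot labels scaled by $\sqrt{\log2}$. For $L$, taking logarithms entrywise gives
\[
\log(3L)=\big[(\log2)D+\log(J+\mathcal O/3)\big]+\big[(\log\tfrac32)I+\log(J+\mathcal U/3)\big].
\]
All Hadamard powers of an orthogonal matrix $U$ have norm at most $1$. The power series then gives $\|\log(J+U/3)\|\le\log\frac32$. So the second bracket is PSD. After reordering, the first is a direct sum of Kronecker products of $J_k$ with PSD matrices, so it is PSD too. Hence $\log(3L)$ is the Gram matrix of points $z_i$ with $\|z_i\|^2=\log3$. It follows that $L_{ij}=e^{-\|z_i-z_j\|^2/2}$.

\emph{The spectra.} We have $E\circ D=I$ and $E\circ\mathcal U=0$, while $E\circ\mathcal O$ has blocks $I_k\otimes O_t$. Therefore
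\begin{align*}
C&=\big[\tfrac16(J+D+E)+\tfrac1{18}\mathcal O\big]+\big[\tfrac12I+\tfrac1{18}(\mathcal S+\mathcal S^\top)\big],\\
L&=\big[\tfrac13(J+D)+\tfrac19\mathcal O\big]+\big[\tfrac13I+\tfrac19\mathcal U\big],
\end{align*}
where $\mathcal S$ is a block cyclic shift of length $\ell$ whose blocks have product $\Omega$.

Write either line as $X+M$. The first bracket $X$ is PSD, has rank at most $\rho=O(\sqrt n)$, and depends only on the $O_t$. The second satisfies $0\preceq M\preceq I$. For $L$, the spectrum of $M$ is fixed. For $C$, it is within $\zeta$ of the values $\frac12+\frac19\cos\theta$ with $e^{\mathrm i\ell\theta}=\sigma$.

For general $n$, give the $O(\sqrt n)$ remaining points new distinct labels and off-diagonal $L$-entries $1/3$. Both kernels stay Gaussian. The extra points can be absorbed into $X$, with $M$ extended by zero.

Let $f(x)=x^\alpha$, or $f(x)=x\log x$ if $\alpha=1$. By Weyl's inequalities, the top $\rho$ eigenvalues of $X+M$ are within $1$ of those of $X$. The others satisfy $\lambda_{i+\rho}(M)\le\lambda_{i+\rho}(X+M)\le\lambda_i(M)$. Since $f$ has bounded variation on $[0,1]$ and $\alpha<3/2$,
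\[
\big|\tr f(X+M)-\tr f(X)-\tr f(M)\big|=O\big(\rho\,n^{\max(\alpha-1,0)}\log n\big)=o(n).
\]

\emph{The entropy gap.} Expand $f(\frac12+\frac19\cos\theta)$ in powers of $\cos\theta$. Consider the average of $\cos^d\theta$ for $\sigma=1$ minus its average for $\sigma=-1$. As in \eqref{eq:gap}, this difference is nonnegative. It vanishes for odd $d$ and for $d<\ell$, and is positive for $d=\ell$. The derivatives $f^{(d)}(1/2)$ for even $d\ge2$ are nonzero and have one sign.

Given the $O_t$, the values of $\tr f(C)$ under the two signs are therefore separated by $\Omega(n)$, while $\tr f(L)$ is known up to $o(n)$. For $\alpha\ne1$ both traces are $\Theta(n^{\max(1,\alpha)})$. So, given the $O_t$, the possible values of $I_\alpha$ under the two signs lie in known intervals separated by $\Omega(\min(1,n^{1-\alpha}))$. Proposition \ref{pr:sign} allows the final guess to use the $O_t$. It gives $q=\Omega(k^{1-6/(m-2)})=\Omega(n^{1/2-\delta})$. \qed

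\end{document}
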